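# Support Recovery for Orthogonal Matching Pursuit: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Somani, Gupta, Jain and Netrapalli that orthogonal matching pursuit (OMP) recovers the support of a sparse vector from noisy measurements under restricted strong convexity. One integral over a threshold on the residual correlations replaces the phases and inductions of earlier analyses. The signal condition is unchanged, and the number of iterations falls from $664\,\widetilde\kappa s^*\log(5\kappa)$ to $40\,\widetilde\kappa s^*$, where $s^*$ is the sparsity and $\widetilde\kappa,\kappa$ are restricted condition numbers. The published theorem also asserts an $\ell_\infty$ error bound. We show that this bound is false and prove a replacement that is tight up to a constant.

## 1 Introduction

In sparse linear regression we observe $y=A\bar x+\eta$ and look for the few coordinates on which $\bar x$ is non-zero. The problem is NP-hard in general [6], so it is studied under conditions on $A$ such as restricted strong convexity (RSC). OMP [7] selects coordinates greedily, one per iteration. Somani et al. [9, Theorem 3.1] showed that under RSC it selects the whole support, provided the non-zero entries of $\bar x$ exceed a noise level.

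The hard part of their proof is a bound on the training error, and three kinds of argument for such bounds are known.

- **Geometric decay** [6, 8] is simple, but its iteration count grows with the ratio of the initial error to the target accuracy.
- **Multiscale induction** removes this dependence. Zhang [11] sorts the coefficients into dyadic blocks and runs two nested inductions; [9] modifies that proof and adds a second phase for recovery. The simplest version we know is due to Cohen, Dahmen and DeVore [3]. It still inducts over sparsity levels, assumes a small restricted isometry constant, and loses a constant factor in the residual.
- **Adaptive regularization** [1] needs only $O(\widetilde\kappa s^*)$ coordinates, but it changes the algorithm. See [5] for a recent account.

We show by a direct calculation that after $4\widetilde\kappa s^*$ iterations OMP fits the data at least as well as every $s^*$-sparse vector (Theorem 3.2). Thus the factor $\log\kappa$, which Zhang conjectured to be necessary [11, Section III], can be removed. The same inequality provides an iteration at which all residual correlations are small, and support recovery follows by examining that iteration.

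Two parts of the printed statement in [9] need care. Its $\ell_\infty$ bound fails even for $A=I$, so we prove a corrected bound. Its incoherence condition is written for the last iterate but used along the run. We prove recovery with the original signal threshold under the condition as used. With the condition at the last iterate alone, we lose a factor $2.5$ in the incoherence parameter (Remark 2).

Several ingredients are borrowed. The one-step estimates (B.1) and (B.2) are standard; see [8] and the proof of [11, Lemma A.3]. The idea that a missed coordinate forces a large correlation comes from [9, Lemma B.4], and a similar idea appears in forward regression [10]. The noise estimate uses the Gaussian averaging of [4]. Integrating a level-set bound is a classical device, but we have not found it, or Theorem 3.2, in earlier work on OMP.

**Notation:** $A_j$ is the $j$th column of $A$, and $A_S$ is the submatrix with columns in $S$. $P_S$ is the orthogonal projection onto the span of these columns. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. We write $t_+=\max(t,0)$.

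## 2 Preliminaries and Setting

Let $A\in\mathbb R^{n\times d}$ and $s\le d$.

**Algorithm 1 (OMP).** Start from $S_0=\emptyset$, $x_0=0$, $r_0=y$. For $k=0,\dots,s-1$:

1. Choose $j\notin S_k$ maximizing $|A_j^\top r_k|$, breaking ties arbitrarily, and set $S_{k+1}=S_k\cup\{j\}$.
2. Let $x_{k+1}$ minimize $\|Ax-y\|_2$ over $x$ supported in $S_{k+1}$, and set $r_{k+1}=y-Ax_{k+1}$.

Return $\hat x_s=x_s$.

The normal equations give $A_{S_k}^\top r_k=0$. Hence the correlation of the column chosen in step 1 has magnitude
$$g_k:=\|A^\top r_k\|_\infty .$$

**Definition 2.1 (RSC and restricted smoothness).** $\rho_m^-$ and $\rho_m^+$ are the best constants such that
$$\rho_m^-\|z\|_2^2\le\|Az\|_2^2\le\rho_m^+\|z\|_2^2\qquad\text{whenever }\|z\|_0\le m .$$

**Definition 2.2 (Restricted condition numbers).** We assume $\rho:=\rho^-_{s+s^*}>0$ and put $\widetilde\kappa=\rho_1^+/\rho$ and $\kappa=\rho^+_{s+s^*}/\rho$. Note that $1\le\widetilde\kappa\le\kappa$.

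The vector $\bar x$ has support $S^*$ of size $s^*\ge1$, and $\bar x_{\min}$ is its non-zero entry of least magnitude. We observe $y=A\bar x+\eta$, where the noise is sub-Gaussian with parameter $\sigma>0$:
$$\mathbb E\,e^{\langle v,\eta\rangle}\le e^{\sigma^2\|v\|_2^2/2}\qquad\text{for all }v\in\mathbb R^n. \tag{2.1}$$
This holds for independent centered $\sigma$-sub-Gaussian entries, and it is the form in which [9] uses its noise assumption.

**Definition 2.3 (Incoherence).** For $|S|\le s$, let
$$\Gamma(S)=\big\|A_{S^*\setminus S}^\top A_S(A_S^\top A_S)^{-1}\big\|_\infty ,$$
with $\Gamma(S)=0$ if $S$ or $S^*\setminus S$ is empty.

Table 1: Training error bounds for OMP, up to constants. Here $Q(x)=\|Ax-y\|_2^2$, and $\zeta$ is the $\ell_2$ norm of the $s+s^*$ entries of $\nabla Q(\bar x)$ of largest magnitude.

| Work | Iterations | Bound on $Q(\hat x_s)-Q(\bar x)$ | Argument |
|---|---|---|---|
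| Shalev-Shwartz et al. [8] | $\widetilde\kappa s^*\log(Q(0)/\epsilon)$ | $\epsilon$ | geometric decay |
| Zhang [11] | $\widetilde\kappa s^*\log(20\kappa)$ | $\zeta^2/\rho$ | nested inductions |
| Somani et al. [9] | $\widetilde\kappa s^*\log(5\kappa)$ | $\zeta^2/\rho^+_{s+s^*}$ | modification of [11] |
| Theorem 3.2 | $\widetilde\kappa s^*$ | $0$ | one integral |

## 3 Upper bounds for OMP

**Theorem 3.1 (Support Recovery for OMP).** *Let $\delta\in(0,1)$ and $\gamma\ge0$. Suppose that $s\ge40\widetilde\kappa s^*$, that $s+s^*\ge\log(1/\delta)$, and that*
$$|\bar x_{\min}|\ge\big(1+\sqrt2(1+\gamma)\big)\frac{\sigma}{\rho^-_{s+s^*}}\sqrt{\rho_1^+\log\frac d\delta}. \tag{3.1}$$
*Then the following holds with probability at least $1-5\delta$. If either*

- *(a) $\Gamma(S_k)\le\gamma$ for all $k$ with $s/20\le k<s$, or*
- *(b) $\Gamma(S_s)\le 2\gamma/5$,*

*then $S^*\subseteq S_s$ and*
$$\|\hat x_s-\bar x\|_\infty\le\sigma\min\left\{\sqrt{\frac{3s}{\rho_s^-}\log\frac d{s^*}},\ \ \big\|(A_{S_s}^\top A_{S_s})^{-1}\big\|_\infty\sqrt{2\rho_1^+\log\frac d\delta}\right\}. \tag{3.2}$$

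**Remark 1:** Condition (3.1) is exactly that of [9, Theorem 3.1]. That theorem requires $s\ge664\widetilde\kappa s^*\log(5\kappa)$ and $\delta<e^{-68}$, and its failure probability is $7\delta$.

**Remark 2:** In [9], the bound $\Gamma\le\gamma$ is printed for the output support only. The proof there applies it at every iteration of a window $[\bar s,83\bar s]$, through Lemma B.4, and the application to Gaussian designs takes the maximum over supports. Case (a) is this hypothesis on a shorter window. Case (b) uses the last iterate alone, which the argument of [9] does not cover. We do not know whether $2/5$ can be raised to $1$ in that case.

**Remark 3:** In place of (3.2), [9] asserts the bound $\sigma\sqrt{2\log(s/\delta)/\rho_s^-}$. Its derivation treats $S_s$ as independent of $\eta$, and Theorem 4.1 shows that the bound is false. It does hold, with total failure probability $7\delta$, if the coefficients on $S_s$ are refitted to an independent copy of $y$.

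**Remark 4:** In [9], $S_s$ is identified with $\operatorname{supp}(\hat x_s)$, although a fitted coefficient could vanish. Nothing is lost here: if the printed condition $\Gamma(\operatorname{supp}(\hat x_s))\le\gamma$ also holds, then $S^*\subseteq\operatorname{supp}(\hat x_s)$.

*Proof sketch of Theorem 3.1 (the full proof, covering Remarks 3 and 4, is in Appendix B.2):* With high probability, no $s$-sparse vector improves on the training error of $\bar x$ by more than $3\sigma^2s\log(d/s^*)$. Theorem 3.2 below then forces some $g_k$ down to the noise level. A missed coordinate would keep $g_k$ above that level.

The next result is deterministic and is the main step. It is proved in Appendix B.1.

**Theorem 3.2 (Training Error for OMP).** *Let $y\in\mathbb R^n$ be arbitrary, let $\|\bar x\|_0\le s^*$, and put $\eta=y-A\bar x$. For every non-empty $K\subseteq\{0,\dots,s-1\}$,*
$$\big(|K|-4\widetilde\kappa s^*\big)\min_{k\in K}g_k^2\le\rho_1^+\big(\|\eta\|_2^2-\|r_s\|_2^2\big). \tag{3.3}$$
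*In particular, if $s\ge4\widetilde\kappa s^*$, then $\|A\hat x_s-y\|_2\le\|A\bar x-y\|_2$.*

The generalization bound of [9] follows as well, without its factor $\log(5\kappa)$. See Appendix B.3.

**Theorem 3.3 (Generalization Error for OMP).** *If $s\ge40\widetilde\kappa s^*$ and $s+s^*\ge\log(1/\delta)$, then with probability at least $1-\delta$,*
$$\frac1n\|A(\hat x_s-\bar x)\|_2^2\le\frac{12\sigma^2s}{n}\log\frac d{s^*}.$$

## 4 Lower bounds for OMP

The order $\widetilde\kappa s^*$ of the iteration count matches the lower bound in [9, Theorem 4.2]. In this section we show that the $\ell_\infty$ bound had to be changed.

Take $n=d$, $s^*=\sigma=1$, $\delta=e^{-69}$, and any fixed $s\ge664\cdot9\log45$. With $e_j$ the standard basis vectors, let
$$\bar x=d\,e_1,\qquad A_1=e_1,\qquad A_j=e_j+\theta e_1\quad(j\ge2).$$
Let $Z_1,\dots,Z_d$ be independent standard Gaussians.

**Theorem 4.1.** *In both cases below, with probability tending to $1$ as $d\to\infty$, the hypotheses of Theorem 3.1 and of [9, Theorem 3.1] hold with $\gamma=0$, and so does the stated lower bound.*

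1. *If $\theta=0$ and $\eta_j=Z_j$, then $\|\hat x_s-\bar x\|_\infty\ge\sqrt{\log d}$.*
2. *If $\theta=1/(2\sqrt{s+1})$ and $\eta_j=|Z_j|-\mathbb E|Z_j|$, then $\|\hat x_s-\bar x\|_\infty\ge\frac13\sqrt{s\log d}$.*

The bound asserted in [9] does not grow with $d$, so the first case refutes it. The second case shows that replacing $\log(s/\delta)$ by $\log(d/\delta)$ would not repair it. It also shows that (3.2) is tight up to a constant. The proof is in Appendix C.

## 5 Conclusion

Support recovery for OMP under RSC follows from the deterministic inequality (3.3), a union bound, and one estimate for a missed coordinate. The argument treats each coordinate of $\bar x$ separately, and each costs at most $4\widetilde\kappa$ iterations whatever its magnitude. This is why no sorting of coefficients or induction over scales is needed, and why the factor $\log\kappa$ disappears.

## A General properties of sub-Gaussian noise

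**Lemma A.1.** *With probability at least $1-4\delta$,*
$$\|A^\top\eta\|_\infty\le\sigma\sqrt{2\rho_1^+\log(d/\delta)}\quad\text{and}\quad\|A_{S^*}^\top\eta\|_\infty\le\sigma\sqrt{2\rho_1^+\log(s^*/\delta)}. \tag{A.1}$$
*If $s\ge40s^*$ and $s+s^*\ge\log(1/\delta)$, then with probability at least $1-\delta$,*
$$\max_{|S|=s}\|P_{S\cup S^*}\eta\|_2^2\le3\sigma^2s\log(d/s^*). \tag{A.2}$$

*Proof.* By (2.1) and Chernoff's bound, $\Pr(|A_j^\top\eta|>t)\le2e^{-t^2/(2\sigma^2\rho_1^+)}$. Union bounds over $d$ and over $s^*$ columns give (A.1).

Let $P$ be a fixed orthogonal projection of rank $p\le s+s^*$, and let $Z\sim\mathcal N(0,I_n)$ be independent of $\eta$. The Gaussian moment generating function and (2.1) give
$$\mathbb E\,e^{\|P\eta\|_2^2/(3\sigma^2)}=\mathbb E\,e^{\sqrt{2/3}\,\langle PZ,\eta\rangle/\sigma}\le\mathbb E\,e^{\|PZ\|_2^2/3}=3^{p/2}.$$
There are at most $(ed/s)^s$ sets $S$, and $es^*/s\le e^{-2}$. By Markov's inequality, (A.2) fails with probability at most
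$$\Big(\frac{ed}s\Big)^s\,3^{(s+s^*)/2}\Big(\frac{s^*}d\Big)^s\le e^{-2s+0.55(s+s^*)}\le e^{-(s+s^*)}\le\delta.\qquad\square$$

## B Proofs of results in Section 3

### B.1 Proof of Theorem 3.2

Refitting is at least as good as a line search along the new column, so
$$\|r_k\|_2^2-\|r_{k+1}\|_2^2\ge g_k^2/\rho_1^+. \tag{B.1}$$

Define the non-decreasing function
$$F(\lambda)=\sum_{i\in S^*}\big(2\lambda|\bar x_i|-\rho\bar x_i^2\big)_+ .$$
Put $h=\bar x-x_k$, so that $\eta=r_k-Ah$. The vector $A^\top r_k$ vanishes on $S_k$, and $h$ agrees with $\bar x$ off $S_k$. Hence RSC gives
$$\|r_k\|_2^2-\|\eta\|_2^2=2\langle A^\top r_k,h\rangle-\|Ah\|_2^2\le\sum_{i\in S^*\setminus S_k}\big(2g_k|\bar x_i|-\rho\bar x_i^2\big)\le F(g_k). \tag{B.2}$$

Let $g=\min_{k\in K}g_k$ and $D=\|\eta\|_2^2-\|r_s\|_2^2$. Given $\lambda\ge g$, let $k$ be the first index in $K$ with $g_k\le\lambda$. Summing (B.1) from $k$ to $s-1$ and applying (B.2) yields
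$$\frac1{\rho_1^+}\sum_{l\in K:\ g_l\le\lambda}g_l^2\ \le\ \|r_k\|_2^2-\|r_s\|_2^2\ \le\ F(\lambda)+D. \tag{B.3}$$

If $g=0$, taking $\lambda=0$ gives $D\ge0$, which is (3.3). Otherwise, integrate (B.3) against $2\lambda^{-3}\,d\lambda$ over $[g,\infty)$. Each $l\in K$ contributes $g_l^2\int_{g_l}^\infty2\lambda^{-3}d\lambda=1$ to the sum on the left. Each term of $F$, with $a=|\bar x_i|$, contributes at most
$$\int_{\rho a/2}^\infty(2\lambda a-\rho a^2)\,\frac{2\,d\lambda}{\lambda^3}=\frac8\rho-\frac4\rho=\frac4\rho .$$
Therefore $|K|/\rho_1^+\le4s^*/\rho+D/g^2$, which is (3.3). The last assertion of the theorem is the case $K=\{0,\dots,s-1\}$. $\square$

### B.2 Proof of Theorem 3.1

**Lemma B.1.** *Let $|S|\le s$ and suppose $T=S^*\setminus S$ is non-empty. If $r=y-Ax$ with $x$ supported in $S$, then*
$$\rho|\bar x_{\min}|\le\|A_T^\top(r-\eta)\|_\infty+\Gamma(S)\,\|A_S^\top(r-\eta)\|_\infty .$$

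*Proof.* Let $B=(I-P_S)A_T$. The vector $r-\eta=A(\bar x-x)$ differs from $B\bar x_T$ by an element of the span of $A_S$, so $B^\top(r-\eta)=B^\top B\bar x_T$. Also $B\bar x_T=Az$ for some $z$ supported in $S\cup T$ with $z_T=\bar x_T$. By RSC,
$$\rho|\bar x_{\min}|\,\|\bar x_T\|_1\le\rho\|\bar x_T\|_2^2\le\|B\bar x_T\|_2^2\le\|\bar x_T\|_1\,\|B^\top(r-\eta)\|_\infty .$$
Divide by $\|\bar x_T\|_1$ and expand $B^\top=A_T^\top-A_T^\top A_S(A_S^\top A_S)^{-1}A_S^\top$. $\square$

*Proof of Theorem 3.1.* Assume (A.1) and (A.2), which hold together with probability at least $1-5\delta$. Put $\tau=\sigma\sqrt{\rho_1^+\log(d/\delta)}$ and $P=P_{S_s\cup S^*}$. Since $(I-P)r_s=(I-P)\eta$,
$$\|\eta\|_2^2-\|r_s\|_2^2=\|P\eta\|_2^2-\|Pr_s\|_2^2\le3\sigma^2s\log(d/s^*). \tag{B.4}$$

Apply Theorem 3.2 with $K=\{k:s/20\le k<s\}$. Here $|K|\ge0.95s-1\ge0.9s$ and $4\widetilde\kappa s^*\le0.1s$. Hence some $k\in K$ satisfies
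$$g_k^2\le3.75\,\sigma^2\rho_1^+\log(d/s^*).$$
In particular $g_k\le2\tau$. By (A.1) and Cauchy–Schwarz,
$$\|A_{S^*}^\top(r_k-\eta)\|_\infty\le\sigma\sqrt{\rho_1^+}\left(\sqrt{3.75\log\frac d{s^*}}+\sqrt{2\log\frac{s^*}\delta}\right)\le\sqrt{5.75}\,\tau<(1+\sqrt2)\tau .$$

In case (a), take $S=S_k$. Then $A_S^\top r_k=0$, so $\|A_S^\top(r_k-\eta)\|_\infty\le\sqrt2\tau$. In case (b), take $S=S_s$. Then the same norm is at most $(2+\sqrt2)\tau\le\frac52\sqrt2\tau$. In both cases,
$$\Gamma(S)\,\|A_S^\top(r_k-\eta)\|_\infty\le\sqrt2\gamma\tau .$$
If $S^*\not\subseteq S$, Lemma B.1 with $r=r_k$ gives $\rho|\bar x_{\min}|<(1+\sqrt2+\sqrt2\gamma)\tau$, contradicting (3.1). So $S^*\subseteq S\subseteq S_s$.

For the error bound, write $S=S_s$. Since $S^*\subseteq S$, the vector $\hat x_s-\bar x$ is supported in $S$, and
$$(\hat x_s-\bar x)_S=(A_S^\top A_S)^{-1}A_S^\top\eta,\qquad\rho_s^-\|\hat x_s-\bar x\|_2^2\le\|A(\hat x_s-\bar x)\|_2^2=\|P\eta\|_2^2. \tag{B.5}$$
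Together with (A.1) and (A.2), these give (3.2). $\square$

*Proof of Remark 3.* For the refitted vector, the first identity in (B.5) holds with a noise vector independent of $S$. The squared row norms of $(A_S^\top A_S)^{-1}A_S^\top$ are the diagonal entries of $(A_S^\top A_S)^{-1}$, so they are at most $1/\rho_s^-$. Condition on $S$ and apply Chernoff's bound to the $s$ rows. The stated bound fails with probability at most $2\delta$. $\square$

*Proof of Remark 4.* Let $S=\operatorname{supp}(\hat x_s)$ and suppose $T=S^*\setminus S$ is non-empty. Both sets lie in $S_s$, where $A^\top r_s$ vanishes. Lemma B.1 with $r=r_s$ and (A.1) give $\rho|\bar x_{\min}|\le\sqrt2(1+\gamma)\tau$, contradicting (3.1). $\square$

### B.3 Proof of Theorem 3.3

Let $P=P_{S_s\cup S^*}$. Theorem 3.2 and the equality in (B.4) give $\|Pr_s\|_2\le\|P\eta\|_2$. Hence
$$\|A(\hat x_s-\bar x)\|_2=\|P\eta-Pr_s\|_2\le2\|P\eta\|_2 ,$$
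and (A.2) completes the proof. $\square$

## C Proofs of results in Section 4

*Proof of Theorem 4.1.* Every $1$-Lipschitz function $f$ of a standard Gaussian $Z$ satisfies $\mathbb E\,e^{t(f(Z)-\mathbb Ef(Z))}\le e^{t^2/2}$ for all real $t$ [2, Theorem 5.5]. So both noise models satisfy (2.1) with $\sigma=1$.

For $(s+1)$-sparse $z$ we have $\|Az-z\|_2\le\theta\|z\|_1\le\|z\|_2/2$. Thus $\rho\ge1/4$ and $\widetilde\kappa\le\kappa\le9$, and the conditions on $s$ hold. Condition (3.1) holds for large $d$.

Each $\eta_j$ exceeds $\sqrt{\log d}$ with probability $d^{-1/2+o(1)}$, independently. With probability tending to $1$, therefore, at least $s-1$ of $\eta_2,\dots,\eta_d$ do so. With probability tending to $1$ we also have $\|\eta\|_\infty\le\log d$ and $|\eta_1|\le(\log d)^{1/4}$. Assume these events.

The initial correlations are $A_1^\top y=d+\eta_1$ and $A_j^\top y=\theta(d+\eta_1)+\eta_j$ for $j\ge2$. For large $d$, OMP thus selects index $1$ first, and $\Gamma(S_k)=0$ for every $k$.

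For $k\ge1$, the span of $A_{S_k}$ is the coordinate subspace on $S_k$, so $A_j^\top r_k=\eta_j$ for $j\notin S_k$. OMP therefore selects the $s-1$ indices $j\ge2$ with the largest $|\eta_j|$, and
$$(\hat x_s)_j=\eta_j\quad(j\in S_s\setminus\{1\}),\qquad(\hat x_s)_1-\bar x_1=\eta_1-\theta\sum_{j\in S_s\setminus\{1\}}\eta_j .$$
For large $d$ none of these coefficients vanishes, so $\operatorname{supp}(\hat x_s)=S_s$.

The first identity proves case 1. In case 2 we have $\eta_j\ge-1$, so every selected $\eta_j$ with $j\ge2$ exceeds $\sqrt{\log d}$. For large $d$, the second identity gives
$$|(\hat x_s)_1-\bar x_1|\ge\frac{s-1}{2\sqrt{s+1}}\sqrt{\log d}-(\log d)^{1/4}\ge\frac13\sqrt{s\log d}.\qquad\square$$
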